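\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\re}{Re}
\newcommand{\Cp}{C_{\mathrm p}}
\newcommand{\Cc}{C_{\mathrm{cov}}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Spare Capacity and the Optimality of\\ Covariant Wiretap Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariant encoder for a group-orbit wiretap channel multiplies its signal by independent noise. We ask whether such encoders reach the private capacity when signal and noise may each be correlated over arbitrarily long blocks. The answer depends on the spare capacity that an optimal encoder leaves to the legitimate receiver. For every finite group, and for quantum as well as classical outputs, covariant encoders achieve a positive rate whenever the private capacity is positive. For elementary abelian groups they achieve at least half of the private capacity, and all of it if the spare capacity is at least the private capacity. They achieve the secrecy capacity of every classical wiretap channel with binary input and symmetric outputs, although for some of these channels no finite blocklength suffices. For classical channels satisfying a nondegeneracy condition, we prove that the spare-capacity condition is also necessary. The converse uses an isoperimetric inequality on the channel noise. It yields an additive-noise channel with five inputs on which covariant encoders stay bounded away from capacity, uniformly in the blocklength.
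\end{abstract}

\section{Introduction}

\subsection{Formulation of the covariant capacity}
Let $G$ be a finite group. A group-orbit wiretap channel maps $x\in G$ to finite-dimensional states $\rho_x^B$ for Bob and $\sigma_x^E$ for Eve. Left multiplication of the input acts on each output by unitary conjugation. The private information and the private capacity are
\begin{equation}
 P^{(1)}(W)=\max_{p_{UX}}\{I(U;B)-I(U;E)\},\qquad
 \Cp=\lim_{n\to\infty}\frac1nP^{(1)}(W^{\otimes n})
\end{equation}
\cite{CWY,Devetak}. One may take $|\mathcal U|\le|G|$ \cite[Lemma~2]{TBR}, and $\Cp=P^{(1)}$ when both outputs are classical \cite{CK}. We call $p_{UX}$ an \emph{encoder}, $p_X$ its \emph{input law}, the laws $p_{X|U=u}$ its \emph{rows}, and $I(U;B)-I(U;E)$ its \emph{rate}.

An encoder is \emph{covariant} if its rows are translates of one law. Equivalently, $X=VN$, where the auxiliary variable $V$ and the noise $N$ are independent. Put
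\[
 \rho_c=\sum_xc(x)\rho_x^B,\qquad \sigma_c=\sum_xc(x)\sigma_x^E,\qquad
 \Delta(c)=S(\rho_c)-S(\sigma_c),
\]
and let $\Delta_n$ be the same function for $n$ uses. If $V\sim a$ and $N\sim b$, the rate is $\Delta(a*b)-\Delta(b)$ \cite[Theorem~IV.1]{HS}. Define
\begin{equation}
 R_n=\frac1n\max_{a,b\in\mathcal P(G^n)}\{\Delta_n(a*b)-\Delta_n(b)\},
 \qquad \Cc=\sup_nR_n=\lim_{n\to\infty}R_n .
\end{equation}
The limit exists because $nR_n$ is superadditive, and clearly $\Cc\le\Cp$. We ask whether equality holds. In other words, can noise that ignores the signal replace an arbitrary stochastic prefix once long blocks are allowed?

\subsection{Related work and contribution}
The covariant family contains the noisy preprocessing and noisy repetition schemes of key distribution \cite{KGR,SRS}, and the encoders used by Tikku, Berta, and Renes to prove nonadditivity \cite{TBR}. Hayashi and Salek \cite{HS} introduced the rates $R_n$. They proved that $R_1=P^{(1)}$ when the uniform law maximizes $\Delta$, as Ozel and Ulukus \cite{OU} had done for classical channels with cyclic symmetry. Equality also holds when no prefix is needed, since $N$ may then be constant. Salek and Hayashi \cite{SH} gave monotone alternating updates for $a$ and $b$, and left open whether the family contains an optimal encoder at a given blocklength. We know of no earlier general comparison of the limit $\Cc$ with $\Cp$.

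Let $C_B$ and $C_E$ be the capacities of the two marginal channels. We prove the following.
\begin{enumerate}
\item For every group, $\Cc>0$ if and only if $\Cp>0$. If $G$ is elementary abelian, that is, $G=\mathbb Z_q^d$ with $q$ prime, then $1/\Cc\le1/\Cp+1/C_B$, and hence $\Cc\ge\Cp/2$ (Theorem~\ref{thm:fraction}).
\item For $G=\mathbb Z_2$ we have $\Cc\ge P^{(1)}$, with no condition on $\Delta$. Thus $\Cc=\Cp$ for all classical channels with this symmetry (Theorem~\ref{thm:binary}), even though $R_n<\Cp$ can hold for every $n$.
\item For the classical channels that we call rigid, over an elementary abelian group, $\Cc=\Cp$ if and only if some optimal one-use encoder satisfies $I(X;B)+\Cp\le C_B$ (Theorem~\ref{thm:criterion}).
\item For $G=\mathbb Z_5$ there are classical channels with $\Cc<\Cp$ (Theorem~\ref{thm:five}).
\end{enumerate}

The direct results combine known tools. The use of a codebook as noise comes from wiretap channels with a helper \cite{LaiElGamal,Tang}. Superposing shifted copies of an optimal encoder appears in \cite[Theorem~3]{OU}, and a one-time pad is combined with a wiretap code in, for example, \cite{KangLiu}. In our construction the noise carries the key, and the padded signal selects the shift. The converse uses the pinning argument of \cite{Montanari,RT} and a variant of Talagrand's isoperimetric inequality \cite{Talagrand}. Both are proved below in the form needed.

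\subsection{Spare capacity and conventions}
By covariance and concavity, the uniform law maximizes each output entropy. Bob's \emph{spare capacity} at the input law $c$ is
\begin{equation}
 s_B(c)=S(\rho_{\mathrm{unif}})-S(\rho_c)
       =D(\rho_c\|\rho_{\mathrm{unif}})=C_B-I(X;B),
\end{equation}
and $s_E$ is defined in the same way. These functions are nonnegative and convex, and their block versions are additive on product laws. We write $gc$ for the law of $gX$ when $X\sim c$.

A \emph{classical} group-orbit channel has finite output alphabets on which $G$ acts, with $W_Y(gy|gx)=W_Y(y|x)$ for Bob and $W_Z(gz|gx)=W_Z(z|x)$ for Eve. An \emph{erasure symbol} is an output that has the same positive probability for all inputs. Logarithms are natural.

\section{Covariant simulation of general encoders}
\label{sec:direct}

\subsection{A codebook as noise}
We use the random coding theorem for classical--quantum channels in the following form \cite{HN}. Let $\{p(u),\tau_u\}$ be a finite ensemble with average state $\tau$ and Holevo information $\chi$, and let $r<\chi$. If at most $e^{kr}$ codewords are drawn pairwise independently with law $p^{\otimes k}$, then the expected average error of the best decoder tends to zero as $k\to\infty$.

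It follows that for every $r\ge0$, a codebook of $M=\lfloor e^{kr}\rfloor$ independent words satisfies
\begin{equation}
 \E\,S\Bigl(\frac1M\sum_{j=1}^M\tau_{u^k(j)}\Bigr)
 \ge k\min\Bigl\{S(\tau),\ r+\sum_up(u)S(\tau_u)\Bigr\}-o(k).
 \label{eq:random-entropy}
\end{equation}
For $r<\chi$ this is a consequence of Holevo's bound and Fano's inequality. For $r\ge\chi$, apply concavity of $S$ to the subcodebooks of a rate just below $\chi$, or to single words if $\chi=0$.

For classical outputs, the expression in the next proposition is the rate of \cite[Section~III-C]{Tang} for a sender and a helper.

\begin{proposition}[Structured noise]
\label{prop:noise}
Let $V$ be independent of $(U,N)$, and let $X=VN\in G^n$. Then
\begin{equation}
 n\Cc\ge\min\{I(V;B|U)-I(V;E),\ I(UV;B)-I(UV;E)\}.
 \label{eq:noise}
\end{equation}
\end{proposition}

\begin{proof}
Treat the block as one letter. Draw a codebook of rate $r=I(U;E|V)$ from $p_U^{\otimes k}$. Generate $N^k$ by passing a uniformly chosen codeword through $p_{N|U}^{\otimes k}$, and let $V^k$ be an independent i.i.d.\ sequence. For each codebook this is a covariant encoder. Averaging over codebooks gives
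\begin{align*}
 \E\,S(B^k)&\ge k\min\{S(B),\ r+S(B|U)\}-o(k),\\
 \E\,S(B^k|V^k)&\le k\,[r+S(B|UV)],\\
 \E\,S(E^k)&\le kS(E),\\
 \E\,S(E^k|V^k)&\ge kS(E|V)-o(k).
\end{align*}
The first line is \eqref{eq:random-entropy}. The second holds because the codeword index has entropy at most $kr$, and the third follows from concavity. In the fourth, covariance lets us set $V^k$ equal to the identity, and we apply \eqref{eq:random-entropy} with $r+S(E|UV)=S(E|V)$. Hence some codebook has rate at least
\[
 k\bigl[\min\{I(UV;B)-r,\ I(V;B|U)\}-I(V;E)\bigr]-o(k).
\]
Since $r+I(V;E)=I(UV;E)$, this proves \eqref{eq:noise}.
\end{proof}

\subsection{A one-time pad in the spare capacity}

\begin{theorem}[Spare-capacity bound]
\label{thm:spare}
Let $G$ be elementary abelian. If an arbitrary encoder on $n$ uses has rate $P$ and input law $c$, then
\begin{equation}
 n\Cc\ge\min\{P,\ s_B(c)\}.
\end{equation}
\end{theorem}

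\begin{proof}
We may take $n=1$ and $s_B(c)>0$. Fix $0<r<s_B(c)$. The channel $g\mapsto\rho_{gc}$ has Holevo information $s_B(c)$ at the uniform input. A uniformly random affine code over $\mathbb F_q$ has pairwise independent uniform codewords. Thus this channel has affine codes of rate tending to $r$ with vanishing error, and their encoding maps are eventually injective. By covariance the affine shift can be removed. We obtain subgroups $\Gamma\le G^k$ with $\log|\Gamma|=kr-O(1)$ that Bob decodes with vanishing error.

Let $(U^k,X_0^k)$ consist of $k$ copies of the given encoder. Let $V$ and $K$ be uniform on $\Gamma$, independent of each other and of $(U^k,X_0^k)$. Put
\[
 N=KX_0^k,\qquad Q=VK,\qquad X=VN=QX_0^k .
\]
The variable $Q$ is uniform on $\Gamma$, so $I(Q;B^k)\ge\log|\Gamma|-o(k)$. It is independent of $(V,X_0^k)$, so $I(V;E^k)=0$. It is also independent of $U'=(K,U^k)$, so
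\[
 I(V;B^k|U')=I(Q;B^k|U')\ge I(Q;B^k)\ge kr-o(k).
\]
The outputs depend on $(U',V)$ only through $(Q,U^k)$. Covariance therefore gives
\[
 I(U'V;B^k)-I(U'V;E^k)=I(Q;B^k)-I(Q;E^k)+kP\ge kP-o(k).
\]
Apply Proposition~\ref{prop:noise} with $U'$, and let $k\to\infty$ and then $r\uparrow s_B(c)$.
\end{proof}

\subsection{What is achieved for arbitrary channels}

\begin{theorem}[Guaranteed fraction of the private capacity]
\label{thm:fraction}
Suppose $\Cp>0$. For every finite group,
\begin{equation}
 \Cc\ge\frac{\Cp C_B}{\Cp+C_E}>0 .
 \label{eq:all-groups}
\end{equation}
If $G$ is elementary abelian, then also
\begin{equation}
 \Cc\ge\frac{\Cp C_B}{\Cp+C_B}\ge\frac{\Cp}2 .
 \label{eq:half}
\end{equation}
\end{theorem}

\begin{proof}
Take $j$ copies of an $n$-use encoder of rate $P>0$, followed by $l$ further uses.

For \eqref{eq:half}, send a fixed symbol in the further uses. The total rate is $jP$ and the spare capacity is at least $lC_B$. Theorem~\ref{thm:spare} with $l/j\to P/C_B$ gives $\Cc\ge PC_B/(P+nC_B)$.

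For \eqref{eq:all-groups}, apply Proposition~\ref{prop:noise}. On the first $jn$ uses, let $V$ be the identity and let $(U,N)$ follow the given encoder. On the further uses, let $V$ and $U=N$ be independent and uniform. The two terms in \eqref{eq:noise} are then $lC_B$ and $jP+l(C_B-C_E)$. Letting $j/l\to C_E/P$ gives $\Cc\ge PC_B/(P+nC_E)$.

In both cases let $P/n\to\Cp$, and use $\Cp\le C_B$.
\end{proof}

By \eqref{eq:half}, the relative loss is at most $\Cp/(\Cp+C_B)$. It is therefore small when the private capacity is small compared with Bob's capacity.

\section{Binary inputs}
\label{sec:binary}
Let $G=\mathbb Z_2$. We describe an input law by its bias $t=c(0)-c(1)\in[-1,1]$. Biases multiply under convolution. The functions $s_B$, $s_E$, and
\[
 \varphi(t):=\Delta(t)-\Delta(0)=s_E(t)-s_B(t)
\]
are even.

\subsection{Curvature of the spare capacity}
Frenkel's integral formula \cite{Frenkel}, in the form given in \cite{HT}, states that finite-dimensional states satisfy
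\begin{equation}
 D(\rho'\|\rho)=\int_1^\infty
 \bigl[\gamma^{-1}\Tr(\rho'-\gamma\rho)_++\gamma^{-2}\Tr(\rho-\gamma\rho')_+\bigr]d\gamma .
 \label{eq:frenkel}
\end{equation}

\begin{proposition}[Curvature bounds]
\label{prop:curvature}
For $s\in\{s_B,s_E\}$, the function $s$ is smooth on $(-1,1)$. On $[0,1)$, its second derivative is nondecreasing and satisfies $s''(t)\le s''(0)/(1-t^2)$.
\end{proposition}

\begin{proof}
Write the output at bias $t$ as $\rho+tA$, where $\rho\pm A\ge0$ and $\Tr A=0$. The function $x\mapsto\|A-x\rho\|_1$ is convex, is even by covariance, and equals $|x|$ for $|x|\ge1$. Half its second derivative is therefore the law of a symmetric random variable $\theta\in[-1,1]$, and the function equals $\E|\theta-x|$. By homogeneity,
\[
 \Tr(a\rho+bA)_+=\E(a+b\theta)_+\qquad(a,b\in\mathbb R).
\]
Formula \eqref{eq:frenkel} gives $s(t)=\E[(1+t\theta)\log(1+t\theta)]$. By symmetry, $s''(t)=\E[\theta^2/(1-t^2\theta^2)]$, which proves the claims.
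\end{proof}

\subsection{Optimality in the limit of long blocks}

\begin{theorem}[Binary optimality]
\label{thm:binary}
Every classical--quantum group-orbit channel with $G=\mathbb Z_2$ satisfies $\Cc\ge P^{(1)}$. In particular, $\Cc=\Cp$ if both outputs are classical.
\end{theorem}

\begin{proof}
Assume $P=P^{(1)}>0$. Take an optimal encoder with row biases $t_1<t_2$ and input bias $t_c\in(t_1,t_2)$. Let $\ell$ be the affine function that agrees with $\varphi$ at $t_1$ and $t_2$, so that $P=\varphi(t_c)-\ell(t_c)$. By optimality, $\ell(t_c)$ is the value at $t_c$ of the lower convex envelope of $\varphi$. That envelope then coincides with $\ell$ on $[t_1,t_2]$, and so $\ell\le\varphi$ on $[-1,1]$.

Suppose first that $\ell$ is constant. Let $b$ be the row bias of larger modulus. Then $t_c=ab$ with $|a|\le1$, and $R_1\ge\varphi(ab)-\varphi(b)=P$.

Otherwise, after a reflection, $\ell$ is strictly increasing. By Theorem~\ref{thm:spare} it suffices to prove $P\le s_B(t_c)$. Since $\ell(-t_1)\le\varphi(-t_1)=\ell(t_1)$, we have $t_1\ge0$. Put $m=s_B''(0)$. Integrating the bounds of Proposition~\ref{prop:curvature} gives
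\begin{equation}
 s_B(t)\ge mt^2/2,\qquad C_B=s_B(1)\le m\log2 .
 \label{eq:two-sided}
\end{equation}
If $t_c^2\ge3/4$, then $2s_B(t_c)\ge3m/4\ge C_B$, and hence
\[
 P\le I(X;B)=C_B-s_B(t_c)\le s_B(t_c).
\]

Now let $t_c^2\le3/4$. The point $t_1$ is an interior minimum of $\varphi-\ell$, so $\varphi''(t_1)\ge0$. For $t_1\le t<1$ this gives
\[
 s_E''(t)\ge s_E''(t_1)\ge s_B''(t_1)\ge m,
 \qquad -\varphi''(t)\le\frac{mt^2}{1-t^2}.
\]
The point $t_c$ maximizes $\varphi-\ell$ on $[t_1,t_2]$, so $(\varphi-\ell)'(t_c)=0$. Integration by parts yields
\[
 P=-\int_{t_1}^{t_c}(t-t_1)\varphi''(t)\,dt
 \le m\int_0^{t_c}\frac{t^3\,dt}{1-t^2}
 =\frac m2\bigl[-\log(1-t_c^2)-t_c^2\bigr].
\]
On $[0,3/4]$ we have $-\log(1-x)\le2x$, by convexity and $\log4<3/2$. Thus $P\le mt_c^2/2\le s_B(t_c)$ by \eqref{eq:two-sided}.
\end{proof}

\subsection{Finite blocks need not suffice}

\begin{proposition}[Attainment at finite blocklength]
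\label{prop:finite}
Consider a classical group-orbit channel, over any group, in which Bob has an erasure symbol. If $R_1<\Cp$, then $R_n<\Cp$ for all $n$.
\end{proposition}

\begin{proof}
Suppose that a covariant encoder on $n$ uses has rate $n\Cp$. By telescoping, this rate equals
\[
 \sum_{i=1}^n\bigl[I(V;Y_i|Y^{i-1},Z_{i+1}^n)-I(V;Z_i|Y^{i-1},Z_{i+1}^n)\bigr].
\]
Each summand is an average of one-use rates, so every one of these rates that has positive weight equals $\Cp$. Take $i=n$ and condition on $Y^{n-1}$ being entirely erased. This leaves the law of $(V,N)$ unchanged. Hence the covariant encoder $X_n=V_nN_n$ has rate $\Cp$, a contradiction.
\end{proof}

\begin{example}[A limit that is never attained]
\label{ex:binary}
Let Bob have a binary symmetric channel with crossover $p_B\in[0,1/2)$, followed by an erasure with probability $\alpha\in(0,1)$. Let Eve have a binary symmetric channel with crossover $p_E\in(0,1/2)$. Assume $C_E>C_B$ and $\Cp>0$. With $\theta_B=1-2p_B$ and $\theta_E=1-2p_E$,
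\[
 \varphi''(t)=\frac{\theta_E^2-(1-\alpha)\theta_B^2-\alpha\theta_B^2\theta_E^2t^2}
 {(1-\theta_B^2t^2)(1-\theta_E^2t^2)} .
\]
The assumptions hold if $p_B=0$ and $\alpha>h_2(p_E)$, where $h_2$ is the binary entropy in bits, because then $\varphi''(t)\to-\infty$ as $t\to1$. This is part of the BEC--BSC family, whose one-use optimizers are studied in \cite{OU}.

The function $\varphi$ is not convex since $\Cp>0$, and not concave since $\varphi(1)>\varphi(0)$. Hence, for some $t_*\in(0,1)$, it is strictly convex on $[-t_*,t_*]$ and strictly concave on $[t_*,1]$. Its only global minimum is at $0$.

The rows of an optimal encoder are contact points of a line $\ell\le\varphi$ that touches $\varphi$ at least twice. This line is not horizontal. After a reflection it is increasing, and its contact points are $1$ and a single point $t_1\in(0,t_*]$. Only one supporting line through $(1,\varphi(1))$ has a second contact point. For this line, $\varphi-\ell$ increases on $[t_1,t_*]$ and is strictly concave on $[t_*,1]$, so it has a unique maximum on $[t_1,1]$.

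Thus the optimal encoder is unique up to reflection, and its rows are not translates of each other. Proposition~\ref{prop:finite} and Theorem~\ref{thm:binary} give
\[
 R_n<\Cp\quad\text{for every }n,\qquad \lim_{n\to\infty}R_n=\Cp .
\]
\end{example}

\section{An exact criterion for rigid classical channels}
\label{sec:converse}

\subsection{Rigidity and the criterion}
In this section the channel is classical, and all transition probabilities are at least some $w>0$. We identify a one-use encoder with the law $\mu$ of its row, and allow all Borel probability measures on $\mathcal P(G)$. These form a compact set in the weak topology. The input law $c$ is the mean of $\mu$, and the rows are the points of its support. The \emph{deficit}
\[
 \Cp-\Delta(c)+\int\Delta\,d\mu
\]
is continuous and nonnegative, and $\mu$ is optimal when it vanishes. Let $\mathcal O$ be the compact set of input laws of optimal encoders, and put
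\[
 s^*=\max_{c\in\mathcal O}s_B(c).
\]

\begin{definition}[Rigid channel]
The channel is \emph{rigid} if there is a closed set $\mathcal A\subset\mathcal P(G)$ whose translates $g\mathcal A$, called \emph{cells}, are pairwise disjoint and have the following properties.
\begin{itemize}
\item[(R1)] For each optimal encoder, the input law and all rows lie in one cell.
\item[(R2)] Let $(X,X')$ be any pair of $G$-valued variables, and let $Y',Z'$ be the outputs at input $X'$. If all the posteriors $p_{X|Y'=y}$ and $p_{X|Z'=z}$ belong to $\mathcal O$, then they lie in one cell.
\end{itemize}
\end{definition}

Here is a sufficient condition. Suppose that the optimal encoder is unique up to translation and has finitely many rows. Suppose also that its input law and rows have trivial stabilizers and lie in distinct orbits. Then (R1) holds with $\mathcal A$ consisting of these laws. If a receiver has an erasure symbol, (R2) holds too. Indeed, $p_X$ is then one of the posteriors, and it is the average of each receiver's posteriors. All points of $\mathcal O$ have the same Euclidean norm, so the posteriors coincide. In particular, the channels of Example~\ref{ex:binary} with $p_B>0$ are rigid.

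\begin{theorem}[Exact criterion]
\label{thm:criterion}
If a rigid channel satisfies $\Cc=\Cp$, then $s^*\ge\Cp$. Consequently, for a rigid channel over an elementary abelian group,
\begin{equation}
 \Cc=\Cp\quad\Longleftrightarrow\quad s^*\ge\Cp .
\end{equation}
\end{theorem}

Sufficiency is Theorem~\ref{thm:spare}. For necessity we show that every nearly optimal covariant encoder contains an analogue of the shift $Q$ used in that theorem. We first prepare two tools.

\subsection{An isoperimetric inequality}
In a finite product probability space, a \emph{line} in direction $j$ is obtained by fixing all coordinates except the $j$th. We write $\Var_j$ and $\Cov_j$ for the conditional variance and covariance on such a line. The next inequality is a variant of those in \cite{Talagrand,KMS}, and its proof follows the semigroup method of \cite{Ledoux}.

\begin{proposition}[Small boundary forces small variance]
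\label{prop:iso}
Let $f$ take values in $[0,1]$. Suppose that an event $\mathcal B$ has conditional probability at least $\kappa>0$ on every line on which $f$ is not constant. Then
\begin{equation}
 \Var f\le\frac1\kappa\Bigl(\Pr(\mathcal B)\sum_j\E\Var_jf\Bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi_j$ be the law of coordinate $j$. For $0<t<1$ put $P_tf(x)=\E f(x')$, where the coordinates of $x'$ are independent with laws $\nu_j=t\delta_{x_j}+(1-t)\pi_j$. Fix $x$, and let $h_j(a)=\E[f(x')\mid x'_j=a]$. Since $\nu_j\ge(1-t)\pi_j$,
\[
 \Var_j(P_tf)(x)=t^2\Var_{\pi_j}h_j\le\frac{t^2}{1-t}\Var_{\nu_j}h_j .
\]
Bessel's inequality gives $\sum_j\Var_{\nu_j}h_j\le\Var f(x')\le1/4$. Thus, at every point,
\begin{equation}
 \sum_j\Var_j(P_tf)\le\frac{t^2}{4(1-t)} .
 \label{eq:gradient}
\end{equation}

Let $f=\sum_Af_A$ be the Efron--Stein decomposition. Then $P_tf=\sum_At^{|A|}f_A$ and $\sum_j\E\Cov_j(f,P_tf)=\sum_A|A|t^{|A|}\|f_A\|_2^2$. Therefore
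\[
 \Var f=\int_0^1\sum_j\E\Cov_j(f,P_tf)\,\frac{dt}t .
\]
The quantity $(\Var_jf\,\Var_jP_tf)^{1/2}$ bounds $\Cov_j(f,P_tf)$. It is constant on each line in direction $j$ and vanishes if $f$ is constant on that line. By the hypothesis, Cauchy--Schwarz, and \eqref{eq:gradient},
\begin{align*}
 \sum_j\E\Cov_j(f,P_tf)
 &\le\frac1\kappa\,\E\Bigl[\mathbf 1_{\mathcal B}\sum_j(\Var_jf\,\Var_jP_tf)^{1/2}\Bigr]\\
 &\le\frac{t}{2\kappa\sqrt{1-t}}\Bigl(\Pr(\mathcal B)\sum_j\E\Var_jf\Bigr)^{1/2}.
\end{align*}
Finally, $\int_0^1dt/(2\sqrt{1-t})=1$.
\end{proof}

\subsection{Interpolation between the receivers}
Put $L=\log|G|$, and consider an encoder $(V,X^n)$ of rate at least $n(\Cp-\gamma)$. Independently for each $j$, let $M_j$ be $Y_j$ with probability $\lambda$ and $Z_j$ otherwise. Let $\Pi$ be an independent random set containing each position independently with probability $\varepsilon$. Define
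\[
 T_j=X_j\quad(j\in\Pi),\qquad T_j=M_j\quad(j\notin\Pi).
\]
The three alphabets are taken to be disjoint. We write $T_{-i}$ and $T_{-ij}$ for $T$ with the indicated positions removed, and set
\[
 c_i=p_{X_i|T_{-i}},\qquad r_i=p_{X_i|V,T_{-i}} .
\]
Given $T_{-i}$, the law of $r_i$ is a one-use encoder with input law $c_i$. Let $d(\lambda,\varepsilon)$ be its expected deficit, averaged over $i$. Also put
\[
 J(\lambda,\varepsilon)=\frac1n\sum_i\sum_{j\ne i}I(X_i;X_j|T_{-ij}).
\]

\begin{proposition}[Interpolation bounds]
For every finite variable $A$ that is conditionally independent of $(M^n,\Pi)$ given $X^n$,
\begin{equation}
 w\sum_iI(A;X_i|T_{-i})\le\partial_\varepsilon I(A;T)\le nL,
 \label{eq:pinning}
\end{equation}
where the law of $(A,X^n)$ is held fixed. Moreover,
\begin{equation}
 \int_0^1J(\lambda,\varepsilon)\,d\varepsilon\le\frac Lw,
 \qquad
 \int_0^1d(\lambda,\varepsilon)\,d\lambda\le2(\gamma+L\varepsilon)
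 \quad(\varepsilon\le\tfrac12).
 \label{eq:integrals}
\end{equation}
\end{proposition}

\begin{proof}
The information $I(A;T)$ is an average over the independent choices of observation at the $n$ positions. Differentiating the weights gives
\begin{align*}
 \partial_\varepsilon I(A;T)&=\sum_i\bigl[I(A;X_i|T_{-i})-I(A;M_i|T_{-i})\bigr],\\
 \partial_\lambda I(A;T)&=(1-\varepsilon)\sum_i\bigl[I(A;Y_i|T_{-i})-I(A;Z_i|T_{-i})\bigr].
\end{align*}
Both channels are degraded versions of an erasure channel with erasure probability $w$. Hence $I(A;M_i|T_{-i})\le(1-w)I(A;X_i|T_{-i})$, which proves \eqref{eq:pinning}. Applying it to $A=X_i$ and the positions other than $i$ proves the bound on $J$.

By \eqref{eq:pinning}, $I(V;T)$ is at least $I(V;Y^n)$ at $\lambda=1$ and at most $I(V;Z^n)+nL\varepsilon$ at $\lambda=0$. Its derivative in $\lambda$ is $n(1-\varepsilon)(\Cp-d)$. Thus $(1-\varepsilon)\int_0^1d\,d\lambda\le\gamma+L\varepsilon$.
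\end{proof}

\subsection{The converse}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:criterion}]
\emph{Step 1: consequences of compactness.}
Distances are measured in $\ell^1$. Choose $\eta_0>0$ such that distinct cells are more than $4\eta_0$ apart, and put
\[
 f_g(r)=\min\bigl\{1,\ (2-\dist(r,g\mathcal A)/\eta_0)_+\bigr\}.
\]
These functions are $\eta_0^{-1}$-Lipschitz and have disjoint supports. Define the label $\lab(r)=g$ if $f_g(r)>0$, and $\lab(r)=*$ if there is no such $g$. With the convention $v*=*$, we have $\lab(vr)=v\lab(r)$.

There is an $\eta\in(0,\eta_0]$ with the following property: if all the posteriors in (R2) are within $\eta$ of $\mathcal O$, then they are all within $\eta_0$ of one cell. Otherwise a limit of counterexamples would contradict (R2), since positivity makes the posteriors continuous in $p_{XX'}$. Call a law \emph{bad} if its distance from $\mathcal O$ is at least $\eta$.

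Consider a random one-use encoder $\mu$ with expected deficit at most $d$. Let $c$ be its input law and let $r$ be drawn from $\mu$. There are a constant $K$ and a nondecreasing function $\psi$ with $\psi(0+)=0$, both independent of $\mu$, such that
\begin{equation}
 \Pr(c\text{ is bad})\le Kd,\quad
 \Pr(\lab r=\lab c\ne*)\ge1-\psi(d),\quad
 \E\,s_B(c)\le s^*+\psi(d).
 \label{eq:compact}
\end{equation}
For the first bound, the encoders with a bad input law form a compact set on which the deficit is positive. For the other two, consider the continuous functions
\[
 1-\int\sum_gf_g(c)f_g(r)\,d\mu(r)\qquad\text{and}\qquad s_B(c)-s^* .
\]
They are nonpositive on optimal encoders, the first by (R1). For every $\xi>0$, each is therefore at most $\xi$ plus a constant multiple of the deficit.

\emph{Step 2: choice of parameters.}
Assume $\Cc=\Cp$. For every $\gamma>0$ there is a covariant encoder $X^n=VN$, with $n$ depending on $\gamma$, of rate at least $n(\Cp-\gamma)$. Fix $0<\delta<1/4$. All asymptotic notation below refers to $\gamma\to0$ with $\delta$ fixed, and $o(n)$ means $n\cdot o(1)$.

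Let $\Lambda$ be uniform on $[1-2\delta,1-\delta]$. Since $\int_\gamma^{\sqrt\gamma}d\varepsilon/\varepsilon=\frac12\log(1/\gamma)$, the first bound in \eqref{eq:integrals} gives an $\varepsilon_0\in[\gamma,\sqrt\gamma]$ with
\[
 \varepsilon_0\,\E J(\Lambda,\varepsilon_0)\le\frac{2L}{w\log(1/\gamma)} .
\]
The second bound gives
\[
 \E\,d(\Lambda,\varepsilon_0)\le\frac{2(1+L)\varepsilon_0}{\delta},\qquad
 \E\,\frac1{\delta^2}\int_0^{\delta^2}d(\Lambda,\varepsilon)\,d\varepsilon\le L\delta+\frac{2\gamma}\delta .
\]
By Markov's inequality, some value $\lambda$ of $\Lambda$ satisfies all three bounds with an extra factor of $4$. For this $\lambda$ and small $\gamma$,
\begin{equation}
 d(\lambda,\varepsilon_0)=o(1),\quad
 d(\lambda,\varepsilon_0)J(\lambda,\varepsilon_0)=o(1),\quad
 \frac1{\delta^2}\int_0^{\delta^2}d(\lambda,\varepsilon)\,d\varepsilon\le5L\delta .
 \label{eq:choice}
\end{equation}

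\emph{Step 3: the labels hardly depend on the channel noise.}
Work at $(\lambda,\varepsilon_0)$. Fix $i$ and condition on $(X^n,\Pi)$. The variables $M_j$ with $j\notin\Pi\cup\{i\}$ are then independent. Each takes every output symbol of either receiver with probability at least $w\delta$.

Along a line in direction $j$, the law $c_i$ runs through the posteriors in (R2) for the conditional law of $(X_i,X_j)$ given $T_{-ij}$. If none of these is bad, Step~1 shows that every $f_g(c_i)$ is constant on the line. Hence Proposition~\ref{prop:iso} applies to $f_g(c_i)$, with $\mathcal B=\{c_i\text{ is bad}\}$ and $\kappa=w\delta$.

The law $c_{ij}=p_{X_i|T_{-ij}}$ is constant on such a line. By Pinsker's inequality and data processing,
\[
 \E\bigl[\mathbf 1_{j\notin\Pi}\Var_jf_g(c_i)\bigr]
 \le\eta_0^{-2}\,\E\|c_i-c_{ij}\|_1^2
 \le2\eta_0^{-2}I(X_i;X_j|T_{-ij}).
\]
Average Proposition~\ref{prop:iso} over $(X^n,\Pi)$ and $i$. Cauchy--Schwarz, \eqref{eq:compact}, and \eqref{eq:choice} give
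\begin{equation}
 \frac1n\sum_i\E\Var\bigl(f_g(c_i)\,\big|\,X^n,\Pi\bigr)
 \le\frac{\sqrt{2K\,d(\lambda,\varepsilon_0)J(\lambda,\varepsilon_0)}}{w\delta\eta_0}=o(1).
 \label{eq:variance}
\end{equation}

Let $Q_i$ be a most probable value of $\lab c_i$ given $(X^n,\Pi)$, and let $Q=(Q_1,\ldots,Q_n)$. If $c_i'$ is a conditionally independent copy of $c_i$, then
\[
 \Pr(Q_i\ne\lab c_i)\le\Pr(\lab c_i'\ne\lab c_i)
 \le2\Pr(c_i\text{ is bad})+\sum_g\E\bigl(f_g(c_i)-f_g(c_i')\bigr)^2 .
\]
The last step uses that $f_{\lab c}(c)=1$ when $c$ is not bad. Together with \eqref{eq:compact}--\eqref{eq:variance}, this shows
\begin{equation}
 \frac1n\sum_i\Pr(Q_i\ne\lab c_i)=o(1).
 \label{eq:labels}
\end{equation}
Each $c_i$ is a function of $T$, so Fano's inequality gives $H(Q|T)=o(n)$. Furthermore, $T$ is a function of $(M^n,\Pi,X_\Pi)$, and $H(\Pi,X_\Pi)=o(n)$ because $\varepsilon_0\to0$. Thus
\begin{equation}
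 H(Q|M^n)=o(n).
 \label{eq:decodable}
\end{equation}

\emph{Step 4: the entropy of $Q$ is at least the rate.}
Here we use that the encoder is covariant. Put $T'_j=V_j^{-1}T_j$. Given $(V,N)$, the sequence $T'$ is distributed as an observation of the input $N$. Hence $(N,T')$ is independent of $V$, and
\[
 r_i=V_ib_i,\qquad b_i:=p_{N_i|T'_{-i}} .
\]
The whole sequence $b^n$ is independent of $V$.

Whenever $\lab r_i=Q_i\ne*$, we have $V_i=Q_i(\lab b_i)^{-1}$. By \eqref{eq:compact}, \eqref{eq:choice}, and \eqref{eq:labels}, this event has average probability $1-o(1)$. Fano's inequality gives $H(V|Q,b^n)=o(n)$. With \eqref{eq:decodable},
\begin{equation}
 n(\Cp-\gamma)\le H(V)=H(V|b^n)\le H(Q)+o(n)\le I(Q;M^n)+o(n).
 \label{eq:lower}
\end{equation}

\emph{Step 5: $Q$ fits in the spare capacity.}
Keep $Q$ and $M^n$ as they are. Form a new observation $\widetilde T$ from $M^n$ with a fresh, independent set of revealed positions of density $\varepsilon$. Since $Q$ is a function of $(X^n,\Pi)$, it is conditionally independent of $M^n$ and the fresh set given $X^n$. Integrating \eqref{eq:pinning} gives
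\begin{equation}
 w\int_0^1\sum_iI(Q;X_i|\widetilde T_{-i})\,d\varepsilon
 \le I(Q;X^n)-I(Q;M^n)\le H(Q|M^n)=o(n).
 \label{eq:fresh}
\end{equation}

Put $s_\lambda=\lambda s_B+(1-\lambda)s_E$, so that $s_\lambda\le s_B+2\delta L$. The entropy of $M_i$ is largest at the uniform input. Hence, for every $\varepsilon$,
\begin{align*}
 I(Q;M^n)&=\sum_i\bigl[H(M_i|M^{i-1})-H(M_i|Q,M^{i-1})\bigr]\\
 &\le\sum_i\E\,s_\lambda(p_{X_i|Q,M^{i-1}})
 \le\sum_i\E\,s_\lambda(p_{X_i|Q,\widetilde T_{-i}}).
\end{align*}
The last inequality uses convexity and the Markov chain $(Q,X_i)\to\widetilde T_{-i}\to M^{i-1}$.

Average this bound over $\varepsilon\in[0,\delta^2]$. By \eqref{eq:fresh}, Pinsker's inequality, and uniform continuity of $s_\lambda$, removing $Q$ from the conditioning changes the average by $o(n)$. The resulting posteriors have the distribution of $c_i$ at $(\lambda,\varepsilon)$. The last bounds in \eqref{eq:compact} and \eqref{eq:choice} therefore give
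\[
 \frac1nI(Q;M^n)\le s^*+\psi(5L\delta)+2\delta L+o(1).
\]
Combine this with \eqref{eq:lower}, and let $\gamma\to0$ and then $\delta\to0$. We obtain $\Cp\le s^*$.
\end{proof}

\section{A channel on which covariant encoders are suboptimal}
\label{sec:five}

\subsection{The channel}
Let $G=\mathbb Z_5$ and $0<\beta<1$. Consider the additive-noise channels
\begin{equation}
 W_Y(y|x)=\frac15\Bigl(1+\beta\cos\frac{2\pi(y-x)}5\Bigr),\qquad
 W_Z(z|x)=\frac15\Bigl(1+\frac12\cos\frac{4\pi(z-x)}5\Bigr).
 \label{eq:five}
\end{equation}
Put $\omega=e^{2\pi i/5}$ and $\hat r(k)=\sum_xr(x)\omega^{kx}$. Bob's output law depends only on $\hat r(1)$, and Eve's only on $\hat r(2)$.

With $\tau=(\sqrt5-1)/2$, define
\[
 r_+=\tau\delta_1+\tau^2\delta_2,\qquad
 r_-=\tau\delta_4+\tau^2\delta_3,\qquad c_*=\tfrac12(r_++r_-).
\]
Let $\mu_*$ be the encoder that gives weight $1/2$ to each of $r_\pm$. Direct calculation shows that
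\[
 \hat r_+(2)=\hat r_-(2),\qquad
 \hat r_\pm(1)=-\frac{\tau^3}2\pm i\varrho,\qquad
 \varrho=\frac5{4(\sin36^\circ+\sin72^\circ)} .
\]
Numerically, $\varrho^2=0.6598\ldots$ and $|\hat c_*(1)|^2=\tau^6/4=0.0139\ldots$

\subsection{The limiting optimization}

\begin{proposition}[Best encoder invisible to Eve]
\label{prop:limit}
If $\hat r(2)$ is $\mu$-almost surely constant, then $\Var_\mu\hat r(1)\le\varrho^2$, with equality exactly for the translates of $\mu_*$. Moreover, $r_\pm$ are the only laws with $\hat r(2)=\hat c_*(2)$ and $|\hat r(1)-\hat c_*(1)|\ge\varrho$.
\end{proposition}

\begin{proof}
Fix $\hat r(2)=z$. By Fourier inversion, $\zeta=\hat r(1)$ determines $r$, and the conditions $r(x)\ge0$ read
\begin{equation}
 \re(-\omega^{-x}\zeta)\le\tfrac12+\re(\omega^{-2x}z),\qquad x\in\mathbb Z_5 .
 \label{eq:polygon}
\end{equation}
They define a compact convex set $F\subset\mathbb C$. No two of the normals $-\omega^x$ are opposite, so $F$ is a point or a polygon with nonempty interior. The first case gives variance zero. The functional
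\[
 h(F)=\sum_x\max_{\zeta\in F}\re(-\omega^{-x}\zeta)
\]
is translation invariant and additive under Minkowski sums. By \eqref{eq:polygon}, $h(F)\le5/2$.

The edge lengths of $F$ lie in the cone $\{l\ge0:\sum_xl_x\omega^x=0\}$. An extreme ray of this cone has at most three nonzero entries. Three consecutive powers of $\omega$ lie in an open half-plane, so the extreme rays are supported on the five translates of $\{0,2,3\}$. They are the edge-length vectors of the triangles $\omega^gF_0$, where
\[
 F_0=\operatorname{conv}\{i\varrho,\,-i\varrho,\,\varrho\tan36^\circ\},\qquad
 h(F_0)=2\varrho(\sin36^\circ+\sin72^\circ)=\tfrac52 .
\]
Edge lengths add under Minkowski sums and determine a polygon up to translation. Hence
\[
 F=\zeta_0+\sum_ga_g\,\omega^gF_0,\qquad a_g\ge0,\qquad\sum_ga_g\le1 .
\]
In particular, $F$ lies in the disc of radius $\varrho$ about $\zeta_0$, which proves the variance bound.

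Equality requires $\zeta$ to have mean $\zeta_0$ and to lie on the boundary circle almost surely. The only points of modulus $\varrho$ in $\omega^gF_0$ are $\pm i\varrho\omega^g$, and these ten points are distinct. Thus one $a_g$ equals $1$. After a translation of the encoder, $F=\zeta_0+F_0$, and $\mu$ gives equal weights to the two rows with $\zeta=\zeta_0\pm i\varrho$.

Now $h(F)=5/2$, and each maximum in $h(F)$ is attained at one of these two points. Hence each constraint in \eqref{eq:polygon} is tight at one of them, so the two rows have disjoint supports. Their difference is $(4\varrho/5)\sin(2\pi x/5)$, and they are therefore $r_+$ and $r_-$. The last assertion follows from $F=\zeta_0+F_0$ and $\zeta_0=\hat c_*(1)$.
\end{proof}

\subsection{A gap that persists under regularization}

\begin{theorem}[Strict suboptimality]
\label{thm:five}
For all sufficiently small $\beta>0$, the channel \eqref{eq:five} is rigid. As $\beta\to0$,
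\begin{equation}
 \frac{4\Cp}{\beta^2}\to\varrho^2,\qquad \frac{4s^*}{\beta^2}\to\frac{\tau^6}4 .
 \label{eq:asymptotics}
\end{equation}
Consequently, $\Cc<\Cp$ for all sufficiently small $\beta>0$.
\end{theorem}

\begin{proof}
Taylor expansion gives, uniformly in $r$ and $c$,
\begin{equation}
 D(rW_Y\|cW_Y)=\tfrac14\beta^2|\hat r(1)-\hat c(1)|^2+O(\beta^3).
 \label{eq:taylor}
\end{equation}
The rate of an encoder $\mu$ is therefore $\frac14\beta^2\Var_\mu\hat r(1)-I(U;Z)+O(\beta^3)$. Eve's information is continuous in $\mu$, does not depend on $\beta$, and vanishes exactly when $\hat r(2)$ is almost surely constant. Testing $\mu_*$ gives $4\Cp/\beta^2\ge\varrho^2-O(\beta)$.

It follows that any limit of optimal encoders as $\beta\to0$ has $I(U;Z)=0$ and variance at least $\varrho^2$. By Proposition~\ref{prop:limit}, it is a translate of $\mu_*$. This proves the first limit in \eqref{eq:asymptotics}. The second follows from $s_B(c)=\frac14\beta^2|\hat c(1)|^2+O(\beta^3)$.

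The fifteen translates of $r_+$, $r_-$, and $c_*$ are distinct. Let $\mathcal A$ be a union of closed balls about these three laws, small enough that its translates are pairwise disjoint.

For (R1) we must also control rows of small weight. Let $\mu$ be optimal with input law $c$, and put
\[
 \Phi(r)=D(rW_Y\|cW_Y)-D(rW_Z\|cW_Z).
\]
The derivative of the rate along $(1-t)\mu+t\delta_r$ at $t=0$ is $\Phi(r)-\Cp$, so $\Phi\le\Cp$. Since $\Phi$ is continuous and $\int\Phi\,d\mu=\Cp$, every row satisfies $\Phi(r)=\Cp$.

Now take optimal encoders with $\beta\to0$, and one row from each. Pass to a subsequence and translate so that the input laws tend to $c_*$ and the rows tend to some $r$. The identity $\Phi=\Cp$ and \eqref{eq:taylor} give $\hat r(2)=\hat c_*(2)$ and $|\hat r(1)-\hat c_*(1)|\ge\varrho$. Thus $r\in\{r_+,r_-\}$, which proves (R1) for small $\beta$.

Suppose that (R2) fails along a sequence $\beta\to0$. Pass to a subsequence on which the offending laws $p_{XX'}$ converge. The limiting posteriors are translates of $c_*$, and they are not all equal. Bob's limiting posteriors all equal $p_X$, because his output becomes independent of the input. Thus $p_X$ is a translate of $c_*$, and it is an average of Eve's limiting posteriors with positive weights. All translates have the same Euclidean norm, so these posteriors also equal $p_X$. This contradiction proves (R2).

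Since $\tau^6/4<\varrho^2$, we have $s^*<\Cp$ for small $\beta$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\section{Discussion}
These results describe what a search over covariant encoders, such as the alternating iteration of \cite{SH}, can achieve even with global optimization and unlimited blocklength. The family has the same positivity threshold as the private capacity, and over an elementary abelian group it loses at most a factor of two. For classical binary-input channels it loses nothing in the limit. Example~\ref{ex:binary} also shows that $R_n$ can keep reaching new highs on a classical channel, so growth of $R_n$ is not by itself a quantum effect. On the channel \eqref{eq:five}, a one-use encoder beats all covariant block encoders by a fixed margin.

Several questions remain open. The converse uses compactness and gives no numerical value for this margin. We do not know whether the factor $1/2$ is sharp, whether a constant fraction holds for all finite groups, or whether a gap occurs for groups of order three or four. For binary channels with quantum outputs we have proved
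\[
 \Cc\ge\max\Bigl\{P^{(1)},\ \frac{\Cp C_B}{\Cp+C_B}\Bigr\},
\]
but equality with $\Cp$ is open when the private information is nonadditive.

\end{document}
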